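\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{enumitem}

\newcommand{\IN}{\mathbb{N}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IF}{\mathbb{F}}
\newcommand{\AP}{\mathsf{AP}}
\newcommand{\Cons}{\mathrm{Cons}}
\newcommand{\PT}{\mathsf{P}}
\newcommand{\EXP}{\mathsf{EXPTIME}}
\newcommand{\eps}{\varepsilon}
\newcommand{\code}[1]{\langle #1\rangle}
\DeclareMathOperator{\Pol}{Pol}
\DeclareMathOperator{\Inv}{Inv}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Recognizing the training sets of analogical classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
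An analogical classifier is a function on which analogical inference makes no error. We ask how hard it is to decide whether a finite training set extends to such a function, when the labels come from an infinite set carrying the minimal model of analogy.

We show that this problem is $\EXP$-complete already for Boolean attributes with the minimal model. For any formal model of analogy on a finite set, with each attribute ranging over a prescribed subset, the problem is either in $\PT$ or $\EXP$-complete, and the subsets of at most four elements decide which case holds. With Boolean attributes, the minimal model and only two labels, recognition amounts to linear algebra. Even there, we prove that it is $\EXP$-complete to decide whether iterated analogical inference labels a given instance, and whether it ever contradicts itself.
\end{abstract}

\maketitle

\section{Introduction and motivation}

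Analogical classification works with proportions $a:b::c:d$, read ``$a$ is to $b$ as $c$ is to $d$''. When four instances are in proportion on every attribute and three of them are labelled, the fourth label is predicted by solving the corresponding equation between labels. The functions for which this prediction never fails are called \emph{analogy-preserving functions}, or \emph{analogical classifiers}.

Couceiro, Hug, Prade and Richard~\cite{CHPR} showed that, for the minimal Boolean model of analogy, these are the affine functions. Later work treated a more restrictive notion on nominal domains~\cite{CLMPR}, and continuous functions for numerical proportions~\cite{CLCB}. Couceiro and Lehtonen~\cite{CL} let the models vary. They attach a class $\AP(R,S)$ to each model $R$ on the attributes and each model $S$ on the labels, develop a Galois theory for these classes, and compute them for five Boolean models. In their table, the minimal model and Klein's model have the same classifiers when either of the two is used on the labels.

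These results concern total functions, whereas a learner sees only a training set. Bounhas, Prade and Richard~\cite{BPR} ask informally how to tell whether a data set suits analogical inference, and they suggest a leave-one-out test. The framework of~\cite{CL} leads to an exact question, which does not seem to have been studied:
\begin{quote}
\emph{For which models of analogy can one decide efficiently whether a training set is the restriction of an analogical classifier?}
\end{quote}
This is a membership problem for the Galois closed set $\Inv\AP(R,S)$ of relational constraints (see Corollary~\ref{cor:inv}).

We answer the question for purely nominal labels whose number is not bounded in advance, that is, when $S$ is the minimal model on $\IN$. Let $R$ be a formal model of analogy on a finite set, and let each attribute range over a prescribed subset. Then the problem is in $\PT$ or $\EXP$-complete, according to an explicit test on subsets of two and four elements (Theorem~\ref{thm:dich}). Since $\PT\neq\EXP$, the hard cases are intractable unconditionally. They include, with no restriction of the attribute domains, the minimal model and the parallelogram rule on any finite set of at least two real vectors (Theorem~\ref{thm:hard}). Klein's model is tractable, so the two standard Boolean models fall on opposite sides.

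The hard instances use unboundedly many labels. With Boolean labels, a training set for the minimal Boolean model is recognized by Gaussian elimination. We show that the inference procedure itself remains hard there. It is $\EXP$-complete to decide whether iterated inference reaches a given instance, and whether it gives some instance both labels (Theorem~\ref{thm:two}).

The closest hardness results that we know lie outside the theory of analogy. Kozik~\cite{Kozik} constructed a finite algebra with an $\EXP$-complete subpower membership problem, and Mazowiecki and Pilipczuk~\cite{MP} proved that reachability in bounded branching vector addition systems is $\EXP$-complete. In both cases the rules can be tailored to the simulation. Here the rule is fixed and reversible, and every derived difference between two instances can be reused in any context. Most of our work goes into controlling this reuse.

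\section{Formal models of analogy and their classifiers}\label{sec:models}

We write $[m]:=\{1,\dots,m\}$. The \emph{minimal model} on a set $A$ is
\[
M_A:=\{(a,a,b,b),\ (a,b,a,b)\mid a,b\in A\}.
\]
In this model, the equation $a:b::c:x$ is solvable if and only if $a\in\{b,c\}$, and the solution is then unique. Relations are applied to tuples componentwise.

\begin{definition}
A \emph{formal model of analogy}, or an \emph{analogy}, on $A$ is a relation $R\subseteq A^4$ such that
\begin{enumerate}[label=\upshape(A\arabic*)]
\item $M_A\subseteq R$;
\item $R(a,b,c,d)$ implies $R(c,d,a,b)$ and $R(b,a,d,c)$;
\item $R(a,a,a,d)$ implies $d=a$.
\end{enumerate}
\end{definition}

Anti\'c~\cite{Antic} proved that the proportion relation which he associates with an algebra always has these properties. They also hold for the version in~\cite[Section~3]{CL}. There (A2) is built into the definition. Properties (A1) and (A3) follow because each justification of $(a,b,a,d)$ justifies $(a,b,a,b)$, and $z\to z$ justifies $(a,a,c,d)$ exactly when $c=d$.

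\begin{definition}[cf.~\cite{CL}]
Let $R$ and $S$ be analogies on $A$ and $B$, and let $A_1,\dots,A_n$ be nonempty subsets of $A$. A function $f\colon A_1\times\dots\times A_n\to B$ is \emph{analogy-preserving relative to $(R,S)$} if, whenever $a,b,c,d$ in its domain satisfy $R(a,b,c,d)$ and $S(f(a),f(b),f(c),x)$ has a solution $x$, the value $f(d)$ is a solution. The class of such functions with all $A_i=A$ is denoted by $\AP(R,S)$.
\end{definition}

A \emph{training set} is a partial function on $A_1\times\dots\times A_n$, given as a list of labelled examples. For a fixed analogy $R$ on a finite set $A$, we study the following problem.

\begin{quote}
$\Cons(R)$: given nonempty $A_1,\dots,A_n\subseteq A$ and a training set $T$ with labels in $\IN$, decide whether $T$ is \emph{consistent}, i.e., extends to an analogy-preserving function relative to $(R,M_\IN)$.
\end{quote}
We write $\Cons_D(R)$ for the special case $A_1=\dots=A_n=D$. Thus $\Cons_A(R)$ asks for an extension in $\AP(R,M_\IN)$. When $R=M_A$, analogy preservation is the term condition of universal algebra~\cite{BM}.

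For $D\subseteq A$, let $\approx_D$ be the least equivalence relation on $D^2$ such that
\[
(a,b)\approx_D(c,d)\quad\text{and}\quad(a,c)\approx_D(b,d)
\qquad\text{for all }(a,b,c,d)\in R\cap D^4.
\]
By (A1), the diagonal of $D$ lies in one class. An equivalence relation $E$ on $\prod_iA_i$ is \emph{invariant} if $(x,y)\in E$ implies $(x',y')\in E$ whenever $(x_i,y_i)\approx_{A_i}(x'_i,y'_i)$ for all $i$. Let $E_T$ be the least invariant equivalence relation that relates any two examples of $T$ with the same label.

\begin{lemma}\label{lem:kernel}
A training set $T$ is consistent if and only if $E_T$ relates no two examples with different labels. In particular, $\Cons(R)\in\EXP$.
\end{lemma}

\begin{proof}
A function with kernel $E$ is analogy-preserving relative to $(R,M_\IN)$ exactly when $R(a,b,c,d)$ entails the implications $aEb\Rightarrow cEd$ and $aEc\Rightarrow bEd$. These hold if $E$ is invariant. Conversely, if they hold, they are equivalences by (A2). By (A1), a quadruple of $R$ in one coordinate can be padded in the other coordinates with $(x_j,y_j,x_j,y_j)$, or with $(x_j,x_j,y_j,y_j)$. Hence the generating steps of the relations $\approx_{A_i}$ can be carried out one coordinate at a time, and $E$ is invariant.

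So the kernel of any analogy-preserving extension contains $E_T$. If $E_T$ relates no examples with different labels, we get such an extension by making it constant on the classes of $E_T$, with fresh labels for the classes that contain no example. Finally, $E_T$ can be computed by saturation in time polynomial in $|A|^n$ and the size of the input.
\end{proof}

We now describe the configurations that cause hardness. Throughout, $\Delta=\{0,\alpha,\beta\}$ is one of two subsets of abelian groups: either $\Delta\subseteq\IZ$ with $\alpha=1$ and $\beta=-1$, or $\Delta\subseteq\IF_2^2$ with $\alpha,\beta$ a basis.

\begin{definition}\label{def:obs}
A subset $D\subseteq A$ is an \emph{obstruction} for $R$ if there are an equivalence relation $\rho$ on $D$ and a surjection $\delta\colon\rho\to\Delta$ such that each of the three fibres of $\delta$ is a class of $\approx_D$, and
\[
\delta(a,c)=\delta(a,b)+\delta(b,c)\qquad\text{whenever }a\mathrel\rho b\mathrel\rho c.
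\]
\end{definition}

\begin{example}\label{ex:obs}
In each of the following cases, $A$ itself is an obstruction.
\begin{enumerate}[label=\upshape(\roman*)]
\item $R=M_A$ and $|A|\ge2$. Let $\rho$ have a single nontrivial block $\{p,q\}$, and put $\delta(p,q)=1$ and $\delta(q,p)=-1$.
\item $A$ is a finite set of at least two real vectors, and $R$ is given by $b-a=d-c$. Take a difference $v$ of maximal length, and put $\delta(a,b)=k$ when $b-a=kv$ with $k\in\{0,\pm1\}$. The domain of $\delta$ is transitive because $2v$ is not a difference.
\item $R=M_A\cup\{(a,b,b,a)\mid a,b\in A\}$ and $|A|\ge4$. Let $\rho$ have two nontrivial blocks $\{p,q\}$ and $\{r,s\}$, and send their off-diagonal pairs to $\alpha$ and $\beta$ in $\IF_2^2$, respectively.
\end{enumerate}
\end{example}

\section{A reversible form of exponential time}\label{sec:rev}

Both of our reductions start from the construction in this section. The first lemma is a succinct and reversible variant of the generation problem of Jones and Laaser~\cite{JL}.

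\begin{lemma}\label{lem:gen}
Fix a language in $\EXP$. From an input word one can compute in polynomial time a number $\ell\ge3$, elements $s,t$ of $U:=\{0,1\}^\ell$, and a Boolean circuit for a binary operation $*$ on $U$ satisfying $(u*v)*v=u$, such that the word is in the language if and only if $t$ lies in the subalgebra $F$ of $(U,*)$ generated by $s$.
\end{lemma}

\begin{proof}
Write the computation of a deterministic one-tape machine as a table $c(\tau,i)$ over a fixed alphabet, where $0\le\tau\le K$, $i\in\IZ_K$, and $K$ is exponential. The entries $c(0,i)$ are computable in polynomial time, a fixed rule $\gamma$ gives
\[
c(\tau+1,i+1)=\gamma\bigl(c(\tau,i),c(\tau,i+1),c(\tau,i+2)\bigr),
\]
and the word is accepted if and only if $c(K,0)=\mathrm{acc}$. Let $V$ be the set of triples $(\tau,i,w)$, where $w$ is a word of one or two letters. For letters $a,b,c$ put
\begin{align*}
(0,i,a)\circ(0,i,a)&:=(0,i+1,c(0,i+1)),\\
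(\tau,i,a)\circ(\tau,i+1,b)&:=(\tau,i,ab),\\
(\tau,i,ab)\circ(\tau,i+2,c)&:=(\tau+1,i+1,\gamma(a,b,c))\qquad(\tau<K),
\end{align*}
and $u\circ v:=u$ otherwise. Under $\circ$, the element $s:=(0,0,c(0,0))$ generates the set $F_0$ of those $(\tau,i,w)$ for which $w$ occurs in row $\tau$ at position $i$. Let $t:=(K,0,\mathrm{acc})$.

Encode the disjoint union $V\cup V^2$ as a subset of $U$. For $v\in V$, let $x\mapsto x*v$ exchange $u$ and $(u,v)$ for every $u\in V$. For $p=(u,v)\in V^2$, let $x\mapsto x*p$ exchange $p$ and $u\circ v$. In all other cases put $x*y:=x$. Every right translation is then an involution. The set $F_0\cup F_0^2$ is closed under $*$. It is generated by $s$, because $u*v=(u,v)$ and $(u,v)*(u,v)=u\circ v$ for $u,v\in V$.
\end{proof}

We keep this notation, and define a permutation of $U^2$ by
\[
\pi(u,v):=(v,u*v),\qquad\text{so that}\qquad\pi^{-1}(v,u)=(u*v,v).
\]
Note that $\pi(F^2)=F^2$.

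\begin{lemma}\label{lem:two3}
Let $P,P'\subseteq U$ both contain $s$, and let $Z\subseteq U^2$ satisfy $\pi(Z)\subseteq Z$. Suppose that, for all $u$ and $v$, any two of the statements $u\in P$, $v\in P'$, $(u,v)\in Z$ imply the third. Then $F\subseteq P\cap P'$ and $F^2\subseteq Z$.
\end{lemma}

\begin{proof}
As $Z$ is finite, $\pi(Z)=Z$. Let $u,v\in P\cap P'$. Then $Z$ contains $(u,v)$ and $(v,u)$, hence also $(v,u*v)$ and $(u*v,v)$. Therefore $u*v\in P\cap P'$.
\end{proof}

Next we break $\pi$ into local reversible steps, using Bennett's method of computing and uncomputing~\cite{Bennett}. The additional requirement is that each intermediate set of states be \emph{$M$-closed}, i.e., contain the solution in the minimal model of every solvable equation between three of its members.

Let $Q:=\{0,1\}^2\cup\{\bot\}$, where $\bot$ is a blank. We call the coordinates of $Q^m$ \emph{cells}. A permutation of $Q^m$ \emph{acts on} $I\subseteq[m]$ if it is the product of a permutation of $Q^I$, denoted by the same letter, and the identity on the other cells.

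\begin{lemma}\label{lem:prog}
One can compute in polynomial time numbers $m$ and $L\ge2$, a circuit for a map $\eps\colon U^2\to Q^m$, and permutations $g_j$ of $Q^m$ acting on sets $I_j$ of at most five cells \textup($j\in\IZ_{2L}$\textup), with the following properties. Here $Z_j:=g_j\cdots g_1\eps(F^2)$.
\begin{enumerate}[label=\upshape(P\arabic*)]
\item We have $I_{j+L}=I_j$. The sets $I_1,\dots,I_L$ cover $[m]$ and share a cell, the \emph{clock}. Each of them has a \emph{private} cell that lies in none of the others.
\item We have $\eps(u,v)=(\eps'(u),\eps''(v))$ with $\eps',\eps''$ injective, and $g_{2L}\cdots g_1\eps=\eps\pi$. In particular, $Z_{2L}=Z_0$.
\item For all $j$ and $k$, two members of $Z_k$ that agree outside $I_j$ are equal.
\item Every $Z_j$ is $M$-closed.
\item There are $j_0\in[L]$ and $w_0\in Q^{I_{j_0}}$, also computed, such that $g_{j_0-1}\cdots g_1\eps(z)$ restricts to $w_0$ if and only if $z=(t,t)$.
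\end{enumerate}
\end{lemma}

\begin{proof}
Let $\eps'(u)$ list all pairs $(u_i,u_k)$ with $i,k\in[\ell]$. Let $\eps''(v)$ be $\eps'(v)$ followed by sufficiently many blanks.

A \emph{write} fills a blank cell with $(\chi(x),\chi'(y))$, where $\chi,\chi'\colon Q\to\{0,1\}$ are fixed maps and $x,y$ are the contents of two other cells, which may coincide. We regard a write as the involution that exchanges $\bot$ and this value in the target cell. Repeating it therefore undoes it.

Take circuits $C$ for $\pi$ and $C'$ for $\pi^{-1}$ with binary gates. Starting from $\eps(z)$, write for each gate of $C$ in turn the pair of its inputs. The output of the gate is then a function of that single cell. Next write a copy of the nonblank part of $\eps(\pi z)$. Then write the input pairs of the gates of $C'$, evaluated at $\pi z$.

The state now reached can also be obtained by writes from the copy of $\eps(\pi z)$ alone: first the cells of $C'$, then those of $\eps(z)$, then those of $C$. Undo this second sequence of writes, and swap the copy into the original cells, one cell at a time. The resulting program takes $\eps(z)$ to $\eps(\pi z)$, and each of its steps acts on at most three cells.

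For (P5), include in $C$ a gate whose inputs are both $1$ exactly when $z=(t,t)$. After its cell is written, insert an identity step acting on that cell. Insert further identity steps so that every cell is used, and let $L$ be the number of steps. Adjoin a clock cell and private cells to the sets $I_j$; these cells stay blank. For $j\in[L]$, let $g_{j+L}$ be the identity, acting on $I_{j+L}:=I_j$. This gives (P1), (P2) and (P5).

Since $\pi(F^2)=F^2$, every $Z_k$ is obtained from $\eps(F^2)$ by writes and a permutation of cells. Distinct members of $\eps(F^2)$ differ in at least $2\ell-1>3$ cells, while at most three cells of $I_j$ are ever nonblank. This proves (P3).

For (P4), suppose that $u_i\ne v_i$ and $u_k\ne w_k$. Then the equation $\eps'(u):\eps'(v)::\eps'(w):x$ is unsolvable in the cell $(i,k)$. Hence $\eps'(F)$ is $M$-closed, and so is the product $\eps(F^2)$.

It remains to see that a write preserves $M$-closedness. Let $\tilde a,\tilde b,\tilde c$ be the results of a write on members $a,b,c$ of an $M$-closed set, and suppose that their equation is solvable. Then $a:b::c:d$ holds for some $d$ in the set. Every unary map preserves the minimal model, so each of the two new bits of $\tilde d$ solves the equation between the corresponding bits of $\tilde a,\tilde b,\tilde c$. The same is true of the two bits of the solution in the new cell. By uniqueness, the solution is $\tilde d$.
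\end{proof}

A cell that is read but left unchanged does not show in the difference of two states. To make it show, we use time stamps. Let $\sigma_j(i)\in\IZ_{2L}$ be the first $k$ in the list $j,j-1,\dots,j-L+1$ with $i\in I_k$. The stamp of the clock at time $j$ is $j$. For $0\le h\le L$ we have
\begin{equation}\label{eq:stamp}
\sigma_j(i)\ne\sigma_{j+h}(i)\iff i\in I_{j+1}\cup\dots\cup I_{j+h},
\end{equation}
because $\{j-L+1,\dots,j\}$ and $\{j+1,\dots,j+h\}$ are disjoint in $\IZ_{2L}$.

\section{Hardness in the presence of an obstruction}

Two vectors $x,y\in\Delta^n$ \emph{clash} if $\{x_i,y_i\}=\{\alpha,\beta\}$ for some $i$. For both choices of $\Delta$, this is equivalent to $y-x\notin\Delta^n$. A set $\Lambda\subseteq\Delta^n$ is \emph{$\Delta$-closed} if $0\in\Lambda$ and $y-x\in\Lambda$ for all $x,y\in\Lambda$ that do not clash. Such a set is closed under negation, and under those sums that stay in $\Delta^n$.

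\begin{proposition}\label{prop:delta}
For either choice of $\Delta$, it is $\EXP$-hard to decide whether a nonzero vector belongs to the $\Delta$-closed set generated by a given list of vectors in $\Delta^n$.
\end{proposition}

\begin{proof}
We reduce from the question whether $t\in F$. Our vectors have a control part, which limits the possible subtractions, and a data part.

\emph{Control part.} Let $H$ be the graph consisting of the cycle on $\IZ_{2L}$, a hub $o$ adjacent to every vertex of the cycle, and a vertex $\omega$ adjacent to $o$ and $0$. Since $2L\ge4$, its triangles are $\{o,j-1,j\}$ and $\{o,\omega,0\}$, and it has no clique on four vertices.

A \emph{potential} is a map $\psi$ from the vertices to $\Delta$ that vanishes outside an independent set of at most two vertices. There are polynomially many potentials. For an oriented edge $pq$, let $c_{pq}$ be the vector with entries $\psi(q)-\psi(p)\in\Delta$, one for each potential. In a triangle we have $c_{pr}-c_{pq}=c_{qr}$. The vector $c_{pq}$ is nonzero and determines the edge. If $\Delta\subseteq\IZ$, it also determines the orientation.

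Suppose that $c_{pq}$ and $c_{p'q'}$ do not clash. Then $\{p,q,p',q'\}$ is a clique. Otherwise it contains two nonadjacent vertices, one on each edge only, and a suitable potential supported on these two gives a clash. So the two edges coincide or lie in a triangle, and in particular they share a vertex. If $\Delta\subseteq\IZ$, this vertex is a common tail or a common head, since otherwise its indicator function gives a clash. If $\Delta\subseteq\IF_2^2$, then orientation is immaterial, here and below, and we may assume the same.

\emph{Data part.} Give the letters of $Q$ distinct codewords in $\{\alpha,\beta\}^3$. The data part has a block of three coordinates for each pair in $[m]\times\IZ_{2L}$. For $I\subseteq[m]$ and $z\in Q^I$, let $\code z_j$ carry the codeword of $z_i$ in the block $(i,\sigma_j(i))$ for each $i\in I$, and zeros elsewhere. Put
\begin{align*}
Y_{oj}&:=\{\code z_j\mid z\in Z_j\},&
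Y_{j-1,j}&:=\{\code{g_jw}_j-\code w_{j-1}\mid w\in Q^{I_j}\},\\
Y_{o\omega}&:=\{\code{\eps'(u)}_0\mid u\in F\},&
Y_{\omega0}&:=\{\code{\eps''(v)}_0\mid v\in F\},
\end{align*}
and $Y_{qp}:=-Y_{pq}$. By~\eqref{eq:stamp}, the two terms in the definition of $Y_{j-1,j}$ occupy disjoint blocks. All vectors in one set $Y_{pq}$ have the same support, so distinct ones clash.

We claim that, for every triangle $\{p,q,r\}$,
\begin{equation}\label{eq:tri}
\text{if $y\in Y_{pq}$ and $y'\in Y_{pr}$ do not clash, then $y'-y\in Y_{qr}$.}
\end{equation}
The statement is symmetric in $q$ and $r$, so there are three cases for $\{o,j-1,j\}$.
\begin{itemize}
\item Let $p=o$, $y=\code z_{j-1}$ and $y'=\code{z'}_j$. Outside $I_j$ the stamps agree, so $z$ and $z'$ agree there. By (P3), $z'=g_jz$. Hence $y'-y\in Y_{j-1,j}$.
\item Let $p=j-1$, $y=-\code z_{j-1}$ and $y'=\code{g_jw}_j-\code w_{j-1}$. The absence of a clash forces $z|_{I_j}=w$. Hence $y'-y=\code{g_jz}_j\in Y_{oj}$.
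\item The case $p=j$ is the same, with $g_j^{-1}$ in place of $g_j$.
\end{itemize}
For $\{o,\omega,0\}$, the sets $Y_{o\omega}$ and $Y_{\omega0}$ have disjoint supports, and $Y_{o0}=Y_{o\omega}+Y_{\omega0}$ by (P2). This settles the case $p=\omega$. If $p=o$ or $p=0$, the absence of a clash forces the two summands with the same support to be equal, and they cancel. This proves~\eqref{eq:tri}.

Now consider
\[
\Lambda:=\{0\}\cup\{(c_{pq},y)\mid pq\text{ an oriented edge of }H,\ y\in Y_{pq}\}.
\]
We have $\Lambda=-\Lambda$. Take two nonzero members that do not clash. After negating both if necessary, their edges have a common tail. If the edges are equal, so are the two vectors. Otherwise the edges span a triangle, and the difference lies in $\Lambda$ by~\eqref{eq:tri}. Thus $\Lambda$ is $\Delta$-closed.

\emph{The reduction.} Write $a(u):=(c_{o\omega},\code{\eps'(u)}_0)$ and $b(v):=(c_{\omega0},\code{\eps''(v)}_0)$, so that
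\[
a(u)+b(v)=(c_{o0},\code{\eps(u,v)}_0).
\]
The generators are $a(s)$, $b(s)$ and all $(c_{j-1,j},y)$ with $y\in Y_{j-1,j}$. The target is $a(t)$. These vectors are computable in polynomial time. Let $\Lambda_0$ be the generated $\Delta$-closed set. Since $\Lambda_0\subseteq\Lambda$, the condition $a(t)\in\Lambda_0$ implies $t\in F$.

Conversely, let $P:=\{u\mid a(u)\in\Lambda_0\}$, $P':=\{v\mid b(v)\in\Lambda_0\}$ and $Z:=\{(u,v)\mid a(u)+b(v)\in\Lambda_0\}$. Adding a generator takes $(c_{o,j-1},\code z_{j-1})$ to $(c_{oj},\code{g_jz}_j)$. Going once around the cycle shows, by (P2), that $\pi(Z)\subseteq Z$. Lemma~\ref{lem:two3} now gives $F\subseteq P$.
\end{proof}

\begin{theorem}\label{thm:hard}
Let $R$ be an analogy on a finite set, and let $D$ be an obstruction for $R$. Then $\Cons_D(R)$ is $\EXP$-complete. In particular, $\Cons_A(R)$ is $\EXP$-complete for the analogies of Example~\ref{ex:obs}.
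\end{theorem}

\begin{proof}
Let $\rho$ and $\delta$ be as in Definition~\ref{def:obs}, and apply them componentwise. If $\Lambda\subseteq\Delta^n$ is $\Delta$-closed, then $\delta^{-1}(\Lambda)$ is an invariant equivalence relation on $D^n$.

Conversely, let $E\subseteq\rho^n$ be an invariant equivalence relation. Then $E=\delta^{-1}(\delta(E))$, and $\delta(E)$ contains $0$ and is closed under negation. If $\xi,\eta,\xi+\eta\in\Delta$, then one of these three elements is zero. So there are $a,b,c\in D$ with $\delta(a,b)=\xi$ and $\delta(b,c)=\eta$. Applying this in each coordinate and using the transitivity of $E$, we see that $\delta(E)$ is $\Delta$-closed.

Let generators $\lambda_1,\dots,\lambda_r$ and a target $\lambda_0\ne0$ be given, and let $\Lambda_0$ be the generated $\Delta$-closed set. Choose tuples $x^k,y^k$ with $\delta(x^k,y^k)=\lambda_k$ for $0\le k\le r$. Fix $p,q\in D$ with $\delta(p,q)=\alpha$. Append attributes numbered $0,\dots,r$, and give both $x^k$ and $y^k$ the value $q$ on attribute $k$ and the value $p$ on the others. Label $x^0$ by $0$ and $y^0$ by $1$. For $k\ge1$, label both $x^k$ and $y^k$ by $k+1$.

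For this training set $T$, the first two paragraphs give $E_T=\delta^{-1}(\Lambda_0\times\{0\})$. The appended attributes keep examples with different superscripts in different classes. By Lemma~\ref{lem:kernel}, $T$ is consistent if and only if $\lambda_0\notin\Lambda_0$. The theorem follows from Proposition~\ref{prop:delta}, since $\EXP$ is closed under complement.
\end{proof}

\section{A dichotomy for formal models of analogy}

We now show that, in the absence of small obstructions, consistency is a question of linear algebra over $\IF_2$. Until Theorem~\ref{thm:dich}, assume that $R$ has no obstruction with two or four elements.

First observe that $R(p,q,q,p)$ holds for all $p,q$. By (A2) and (A3), no quadruple in $R$ has exactly three equal entries. So if $R(p,q,q,p)$ failed, the restriction of $R$ to $\{p,q\}$ would be the minimal model, and $\{p,q\}$ would be an obstruction. Consequently, every class of every $\approx_D$ is a symmetric relation.

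Let $\theta$ be an equivalence relation on $D\subseteq A$. The \emph{$\theta$-colours} are the classes of the least equivalence relation on $D^2$ that contains $\approx_D$ and relates $(a,b)$ to $(a',b')$ whenever $a\mathrel\theta a'$ and $b\mathrel\theta b'$.

\begin{definition}
A pair $(\theta,\rho)$ with $\theta\subseteq\rho\subseteq D^2$ is a \emph{preframe} on $D$ if $\theta$ is a $\theta$-colour, $\rho$ is a union of $\theta$-colours, and $b\mathrel\theta c$ holds whenever $(a,b),(a,c)\in\rho$ have the same colour. It is a \emph{frame} if, in addition, $\rho$ is transitive.
\end{definition}

The pair $(D^2,D^2)$ is a frame. Frames are closed under componentwise intersection, because shrinking $\theta$ refines the colours. Hence, for each $\Gamma\subseteq D^2$, there is a least frame with $\Gamma\subseteq\rho$.

\begin{lemma}\label{lem:frame}
Let $(\theta,\rho)$ be a preframe on $D$.
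\begin{enumerate}[label=\upshape(\roman*)]
\item For any two colours contained in $\rho$, there are $a,b,c$ such that $(a,b)$ has the first colour and $(b,c)$ has the second.
\item If $(\theta,\rho)$ is a frame, there is a map $\delta\colon\rho\to\IF_2^2$ whose nonempty fibres are the colours in $\rho$, and such that $\delta(a,c)=\delta(a,b)+\delta(b,c)$ whenever $a\mathrel\rho b\mathrel\rho c$.
\end{enumerate}
\end{lemma}

\begin{proof}
View $\rho\setminus\theta$ as an edge-coloured graph on $D/\theta$. By definition, adjacent edges have different colours.

We claim that disjoint edges have the same colour. Suppose that $(p,q)$ and $(r,s)$ represent disjoint edges of different colours, and let $D':=\{p,q,r,s\}$. The traces on $D'^2$ of $\theta$ and of these two colours are the diagonal, $\{(p,q),(q,p)\}$ and $\{(r,s),(s,r)\}$. Each trace is a union of classes of $\approx_{D'}$, since ${\approx_{D'}}\subseteq{\approx_D}$. Each also lies within one class. Thus $D'$ is an obstruction as in Example~\ref{ex:obs}(iii), a contradiction.

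Statement (i) is clear if the two colours are equal or one of them is $\theta$. Otherwise, by the claim, edges of these colours share a vertex.

For (ii), the graph is a disjoint union of cliques. If it has no triangle, then all its edges have one colour, which we send to a fixed nonzero vector; we send $\theta$ to $0$. A triangle has three different colours, so no edge is disjoint from it. Hence, if there is a triangle, there is only one nontrivial clique, and it has three or four vertices. Take an injection $\iota$ of this clique into $\IF_2^2$, extend it arbitrarily to $D/\theta$, and put $\delta(a,b):=\iota(a/\theta)+\iota(b/\theta)$. Two distinct edges get the same value exactly when they are disjoint, that is, when they have the same colour.
\end{proof}

\begin{theorem}\label{thm:dich}
Let $R$ be an analogy on a finite set. If $R$ has an obstruction with two or four elements, then $\Cons(R)$ is $\EXP$-complete. Otherwise $\Cons(R)\in\PT$.
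\end{theorem}

\begin{proof}
The first statement follows from Lemma~\ref{lem:kernel} and Theorem~\ref{thm:hard}. For the second, let $\Gamma$ be the set of pairs of equally labelled examples, and let $E:=E_T$. By Lemma~\ref{lem:kernel}, it suffices to decide membership in $E$ in polynomial time.

We first show that $E$ induces a frame on each $A_i$. Let $\bar\rho_i:=\{(x_i,y_i)\mid(x,y)\in E\}$. Let $\bar\theta_i$ consist of the pairs $(a,b)$ for which some pair of tuples, with $i$-th entries $a,b$ and equal elsewhere, lies in $E$. By invariance, every such pair of tuples then lies in $E$. So $\bar\theta_i$ is an equivalence relation and a union of classes of $\approx_{A_i}$, and hence it is a $\bar\theta_i$-colour. By invariance and transitivity,
\begin{equation}\label{eq:sat}
\text{whether $(x,y)\in E$ depends only on the $\bar\theta_i$-colours of the pairs $(x_i,y_i)$.}
\end{equation}
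In particular, $\bar\rho_i$ is a union of colours. Suppose that $(x,y)\in E$ and that $(x_i,c)$ has the colour of $(x_i,y_i)$. Replacing $y_i$ by $c$ gives another tuple in the class of $x$, so $y_i\mathrel{\bar\theta_i}c$. Thus $(\bar\theta_i,\bar\rho_i)$ is a preframe.

Let $(a,b),(b,c)\in\bar\rho_i$, and take two members of $E$ that witness this. By~\eqref{eq:sat} and Lemma~\ref{lem:frame}(i), we can change their other coordinates so that they become $(x,y)$ and $(y,z)$. Then $(x,z)\in E$, so $(a,c)\in\bar\rho_i$. Hence $(\bar\theta_i,\bar\rho_i)$ is a frame.

The algorithm computes, for each $i$, the least frame $(\theta_i,\rho_i)$ on $A_i$ such that $(x_i,y_i)\in\rho_i$ for all $(x,y)\in\Gamma$, together with a map $\delta_i$ as in Lemma~\ref{lem:frame}(ii). As $A$ is fixed, this can be done by exhaustive search. Let $\delta:=(\delta_1,\dots,\delta_n)$, and let $W$ be the linear span of $\delta(\Gamma)$. We claim that $E=\delta^{-1}(W)$.

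The right-hand side is an invariant equivalence relation containing $\Gamma$, so it contains $E$. By minimality, $\theta_i\subseteq\bar\theta_i$, so the $\theta_i$-colours refine the $\bar\theta_i$-colours. Hence $E=\delta^{-1}(\delta(E))$ by~\eqref{eq:sat}. By Lemma~\ref{lem:frame}(i) and transitivity, $\delta(E)$ is closed under addition. It contains $0$ and $\delta(\Gamma)$, so it contains $W$. This proves the claim, and membership in $E$ is decided by Gaussian elimination.
\end{proof}

\section{The Boolean models}

Five relations $R_1,\dots,R_5$ on $\{0,1\}$ are considered in~\cite{CL}. The relation $R_4$ is the minimal model, and $R_5=R_4\cup\{(0,1,1,0),(1,0,0,1)\}$ is Klein's model. The set $\{0,1\}$ is an obstruction for $R_4$. It is not one for $R_5$, where $\approx_{\{0,1\}}$ has only two classes.

The relations $R_1,R_2,R_3$ fail (A2), but the definition of analogy preservation still applies to them. Each contains the constant quadruples and one of $(0,1,0,0)$ and $(1,0,1,1)$. This forces an analogy-preserving function into $(\IN,M_\IN)$ to agree on tuples that differ in one coordinate, and so to be constant. Table~\ref{tab} collects these facts. Its first row follows from~\cite{CL}, where $\AP(R_i,R_4)$ is shown to consist of the constant functions for $i\le3$ and of the affine functions for $i\ge4$.

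\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
Labels & $R_1$ & $R_2$ & $R_3$ & $R_4$ & $R_5$\\
\midrule
$\{0,1\}$ & $\PT$ & $\PT$ & $\PT$ & $\PT$ & $\PT$\\
$\IN$ & $\PT$ & $\PT$ & $\PT$ & $\EXP$-complete & $\PT$\\
\bottomrule
\end{tabular}
\medskip
\caption{Recognizing the training sets of analogical classifiers, with the minimal model on the labels.}
\label{tab}
\end{table}

Recall that a function $f$ preserves a constraint $(P,P')$ if it maps any members of $P$, componentwise, into $P'$. The set of constraints preserved by all functions in a class $\mathcal C$ is $\Inv\mathcal C$. By~\cite{CL}, $\AP(R_4,M_\IN)$ is defined by a single analogical constraint, and so it is closed under minors. The next statement concerns the Galois closure of this one constraint.

\begin{corollary}\label{cor:inv}
Given a nonempty $P\subseteq\{0,1\}^k$ as a list of tuples, and $y\in\IN^k$, it is $\EXP$-complete to decide whether $(P,\IN^k\setminus\{y\})\in\Inv\AP(R_4,M_\IN)$.
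\end{corollary}

\begin{proof}
Take any matrix whose set of columns is $P$, and label its rows by the entries of $y$. Since the class is closed under minors, the constraint fails exactly when some function in the class takes these values on the rows. Every training set arises in this way, so Theorem~\ref{thm:hard} applies.
\end{proof}

We finally turn to the inference procedure with Boolean labels. Fix $S\in\{R_4,R_5\}$. \emph{Iterated inference} starts from a training set on $\{0,1\}^n$ and repeats the following step: if $a,b,c$ have received labels $\lambda,\mu,\nu$, and both $R_4(a,b,c,d)$ and $S(\lambda,\mu,\nu,\kappa)$ hold, then $d$ receives the label $\kappa$. If all examples have label $0$, the labelled tuples form the least $M$-closed set containing the examples. This is the closure under the partial Mal'tsev operation studied by Lagerkvist and Wahlstr\"om~\cite{LW}.

\begin{theorem}\label{thm:two}
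For Boolean attributes with the minimal model, and Boolean labels with $S\in\{R_4,R_5\}$, the following problems are $\EXP$-complete.
\begin{enumerate}[label=\upshape(\roman*)]
\item Given a training set and a tuple $x$, decide whether iterated inference labels $x$.
\item Given a training set, decide whether iterated inference gives some tuple both labels.
\end{enumerate}
Hardness holds in \textup{(i)} when all examples have label $0$, and in \textup{(ii)} when exactly one example has label $1$.
\end{theorem}

\begin{proof}
Both problems are solved in exponential time by saturation. For hardness, we may use attributes with polynomially many values and the minimal model. Indeed, replace each value by its indicator vector. An equation between indicator vectors is solvable in $R_4$ exactly when the equation between the values is solvable, and the solutions correspond.

We use Lemma~\ref{lem:prog}, with one attribute for each cell and one more attribute, the \emph{tag}. For $z\in Z_j$, the \emph{configuration} $[z]_j$ has the value $(\sigma_j(i),z_i)$ in each cell $i$, and the tag $0$. Its \emph{time} $j$ can be read from the clock. Its \emph{successor} is $[g_{j+1}z]_{j+1}$. Taking successors permutes the set $X$ of all configurations.

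\smallskip
\emph{Step 1: $X$ is $M$-closed.} Let $a:b::c:d$ with $a,b,c\in X$. By the clock, $a$ has the same time as $b$ or $c$. Exchanging $b$ and $c$ if necessary, write $a=[a']_j$, $c=[c']_j$ and $b=[b']_k$. Join $j$ to $k$ by a shortest arc of the cycle $\IZ_{2L}$, and let $I$ be the union of the sets $I_h$ over the steps of this arc. The product $g$ of these steps, or of their inverses, acts on $I$ and maps $Z_j$ onto $Z_k$.

By~\eqref{eq:stamp}, the stamps of $a$ and $b$ differ exactly on $I$. Hence $a'$ and $c'$ agree on $I$. The tuple $b'':=g^{-1}b'\in Z_j$ agrees with $b'$ outside $I$. So the equation $a':b''::c':x$ is solvable in every cell. By (P4), its solution $d''$ lies in $Z_j$, and it agrees with $b''$ on $I$. Thus $gd''$ agrees with $b'$ on $I$ and with $d''$ elsewhere. This says that $d=[gd'']_k\in X$.

\smallskip
\emph{Step 2: adding the rules.} A \emph{rule} is a pair $e=(j,w)$ with $j\in\IZ_{2L}$ and $w\in Q^{I_j}$. We represent it by two tuples $e^-$ and $e^+$. In a cell $i\in I_j$, they have the values $(\sigma_{j-1}(i),w_i)$ and $(\sigma_j(i),(g_jw)_i)$, respectively. On all other attributes, including the tag, both have a new symbol $\sharp_e$. The rule \emph{applies} to the configurations $[z]_{j-1}$ with $z|_{I_j}=w$. If $e$ applies to $x$ and $x'$ is the successor of $x$, then
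\begin{equation}\label{eq:rule}
e^-:e^+::x:x'\qquad\text{and}\qquad e^+:e^-::x':x.
\end{equation}
Let $X^*$ consist of $X$ and all tuples $e^\pm$. We claim that if $a:b::c:d$ with $a,b,c\in X^*$ and $a\notin\{b,c\}$, then either all four tuples lie in $X$, or the proportion is one of~\eqref{eq:rule}, up to exchanging $b$ and $c$. In particular, $X^*$ is $M$-closed.

We may assume that $a$ and $b$ have the same tag. Note that $c$ agrees with $a$ wherever $b$ does not. By Step~1, two cases remain.

Suppose that $\{a,b\}=\{e^-,e^+\}$ with $e=(j,w)$. Then $c$ agrees with $a$ on $I_j$. If $c\in X$, we obtain~\eqref{eq:rule}. If $c$ represents a rule $(j',w')$, then $I_j\subseteq I_{j'}$, so $j'\in\{j,j+L\}$ by the private cells. As $L\ge2$, the clock shows that $j'=j$ and that $a$ and $c$ have the same sign. Then $w'=w$, so $c=a$, which was excluded.

Suppose that $a,b\in X$ and that $c$ represents a rule $e=(j,w)$. Then $a$ and $b$ differ only inside $I_j$. By (P3), their times are different. By~\eqref{eq:stamp} and the private cells, a shortest arc between these times is a single step, numbered $j$ or $j+L$. Hence $a$ and $b$ differ on all of $I_j$, and $a$ agrees with $c$ there. The clock shows that the step is $j$. By (P3), one of $a,b$ is the successor of the other, and we again obtain~\eqref{eq:rule}.

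\smallskip
\emph{Step 3: the reductions.} Let $e_0:=(j_0,w_0)$. By (P5), this rule applies to exactly one configuration if $t\in F$, and to none otherwise. Let $T_0$ consist of $[\eps(s,s)]_0$ and all tuples $e^\pm$ other than $e_0^+$, each with label $0$. This training set is computable in polynomial time. Let $X_0$ be the set of tuples that it labels. By Step~2, $X_0\subseteq X^*$.

We show that $X\subseteq X_0$. On each cycle of the successor permutation, every step but at most one can be taken in both directions using~\eqref{eq:rule}. So $X_0\cap X$ is a union of cycles. By (P2), the set $Z:=\{z\in F^2\mid[\eps(z)]_0\in X_0\}$ is therefore invariant under $\pi$. Again by (P2), the configurations of $(s,s)$, $(u,s)$, $(s,v)$, $(u,v)$ at time $0$ form a proportion, and any three of them yield the fourth. Lemma~\ref{lem:two3}, with $P:=\{u\mid(u,s)\in Z\}$ and $P':=\{v\mid(s,v)\in Z\}$, gives $Z=F^2$. Every cycle passes through time $0$, so $X\subseteq X_0$.

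Consequently, the tuple $[\eps(t,t)]_0$, formed in the same way as a configuration, is labelled if and only if $t\in F$. This proves (i).

For (ii), add $e_0^+$ to $T_0$ with label $1$. If $t\in F$, then $e_0$ applies to some $x\in X$. Both $x$ and its successor $x'$ receive the label $0$, and~\eqref{eq:rule} gives $x'$ the label $1$ as well.

If $t\notin F$, let $f\colon X^*\to\{0,1\}$ be the indicator function of $e_0^+$. By Step~2, a proportion $a:b::c:d$ in $X^*$ that involves $e_0^+$ has $a\in\{b,c\}$. Hence $f$ maps every proportion in $X^*$ into $R_4\subseteq S$. Solutions in $S$ are unique and $X^*$ is $M$-closed, so by induction every inferred label is the value of $f$. No tuple receives both labels.
\end{proof}

\section{Conclusion and perspectives}

For nominal labels of unbounded number and prescribed attribute domains, we have determined the complexity of recognizing the training sets of analogical classifiers for every formal model of analogy on a finite set. The problem either reduces to linear algebra over $\IF_2$ or is $\EXP$-complete. For the minimal Boolean model, iterated inference is $\EXP$-complete even with two labels, although its sound classifiers are then just the affine functions.

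Two variants are not settled here. First, if every attribute must range over the whole of $A$, our criteria for hardness and tractability no longer cover all cases. For the parallelogram rule on $\IZ_3$, the subset $\{0,1\}$ is an obstruction. Yet $\Cons_{\IZ_3}(R)$ is in $\PT$, because the invariant equivalence relations on $\IZ_3^n$ are the coset partitions of subspaces. Second, our dichotomy fixes the minimal model on the labels. A classification for all pairs $(R,S)$ would be the computational counterpart of the Galois theory of~\cite{CL}.

\end{document}
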